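\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Corollary}{Corollary}[section]
\newenvironment{proof}{\noindent{\bf Proof.}\,}{\hfill$\hbox{\rule{5pt}{5pt}}$\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\JJ}{\mathfrak{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Converses to the Convexity Theorem for the Dominant Eigenvalue of Matrices and Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

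{\bf Abstract.} Essentially nonnegative matrices and symmetric matrices have a real dominant eigenvalue that depends convexly on the diagonal. We prove a converse for real irreducible matrices without a rank-one cut. For such a matrix, each of the following properties forces diagonal similarity to an essentially nonnegative or a symmetric matrix: the spectral abscissa is convex in the diagonal; it is nondecreasing in the diagonal; it is an eigenvalue for every diagonal. For an arbitrary real matrix, the largest real eigenvalue exists for every diagonal and is nondecreasing if and only if each irreducible block is built from the two classes by rank-one joins. This structure is necessary, but not sufficient, for each of the first three properties. For real tensors of order $m\ge3$, we determine the largest class that is closed under padding with zeros and adding essentially nonnegative tensors, and on which a dominant eigenvalue exists. The dominant eigenvalue is convex in the diagonal on this class. The class gives only the essentially nonnegative polynomial maps when $m=3$, and is strictly larger when $m\ge4$.

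\vspace{2mm}
{\bf Key words.} Dominant eigenvalue, convex function, essentially nonnegative tensor, diagonal similarity, eigenvalue monotonicity, Kato's inequality.

{\bf AMS subject classifications.} 15A18, 15A69, 15B48

\section{Introduction}

The growth or decay of a linear system is governed by the eigenvalues of largest real part. In many models the off-diagonal entries describe a fixed network, while the diagonal entries are local growth rates, damping constants or feedback gains, and can vary. One then wants to know whether the leading eigenvalue stays real, whether more damping always helps, and whether the stabilizing diagonals form a convex set. These questions make sense for tensors as well, with the eigenvalues of Qi \cite{qi} and Lim \cite{lim}.

\begin{Definition}
Let $\cA=(A_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$. A complex number $\lambda$ is an eigenvalue of $\cA$ if, for some nonzero $z\in\mathbb{C}^n$,
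\[
(\cA z^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^nA_{ii_2\cdots i_m}z_{i_2}\cdots z_{i_m}=\lambda z_i^{m-1},\qquad 1\le i\le n.
\]
The eigenvalues form a finite nonempty set \cite{hhlq}. Their largest real part is the \emph{spectral abscissa} $\alpha(\cA)$. If $\alpha(\cA)$ is an eigenvalue, it is called the \emph{dominant eigenvalue}.
\end{Definition}

A matrix or tensor is \emph{essentially nonnegative} if it has no negative entry off the diagonal. Such a matrix has a dominant eigenvalue by the Perron--Frobenius theorem, and Cohen \cite{cohen} proved that this eigenvalue is convex in the diagonal. Related results and other proofs are due to Kingman \cite{king}, Friedland \cite{fried} and Nussbaum \cite{nuss}. Zhang, Qi and Luo \cite{zql} extended the existence and the convexity to essentially nonnegative tensors, and Friedland and Gaubert \cite{fg} later obtained the convexity from a variational formula. For symmetric matrices, the same two conclusions follow from Rayleigh's principle.

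What these two classes of matrices have in common has been studied for a long time. Engel and Schneider \cite{es} placed both, after a change of sign, among the $\omega$-matrices, which are defined by a monotonicity property of the smallest real eigenvalue. Holtz \cite{holtz} showed that this eigenvalue need not control stability. Recently Fang and Ma \cite{fm1,fm2} introduced G{\aa}rding polynomials and their convex subclass, which contain the multivariate characteristic polynomials of both kinds of matrices. The closest converse that we know is due to Hershkowitz, Mehrmann and Schneider \cite{hms}: all diagonal shifts of an irreducible matrix are weakly sign symmetric only if the matrix is diagonally similar to a Hermitian one. Their hypothesis concerns minors, and it excludes most essentially nonnegative matrices.

The theorem of \cite{zql} invites the question of how far the convexity extends. Is there a third reason, besides nonnegativity and symmetry, for a dominant eigenvalue to exist and be convex? Our main result says that for matrices there is none. Let $A$ be real and irreducible, and suppose that it has no cut, that is, no partition of the indices into two sets of size at least two for which both off-diagonal blocks have rank one. If $\alpha(A+D)$ is convex in the real diagonal matrix $D$, or nondecreasing in $D$, or an eigenvalue for every $D$, then $A$ is diagonally similar to an essentially nonnegative or a symmetric matrix (Theorem \ref{main}). In particular, for these matrices the existence of a dominant eigenvalue for every diagonal already implies its convexity.

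When cuts are allowed, each of the three properties forces the irreducible blocks of $A$ to be assembled from the two classes by rank-one joins. This structure characterizes exactly the real matrices whose largest real eigenvalue always exists and is nondecreasing in $D$ (Theorem \ref{general}). Equivalently, it classifies the real matrices all of whose diagonal shifts are negatives of $\omega$-matrices. Examples show that it is not sufficient for the three properties of $\alpha$. One of them gives a negative answer to a stability question of Holtz and Schneider \cite[Problem 1a]{hs}.

For tensors of order at least four there is a third reason. We show that a pointwise inequality of Kato's type yields a convex dominant eigenvalue. The inequality is also necessary if this conclusion is to survive padding with zeros and adding essentially nonnegative tensors (Theorems \ref{kato1} and \ref{kato2}). In this sense the hypothesis of \cite{zql} is optimal in order three, and can be weakened in every higher order.

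Section 2 collects preliminaries and introduces joins. Section 3 proves the converse for matrices without cuts, and Section 4 treats all real matrices. Tensors are the subject of Section 5, and Section 6 concludes.

\section{Preliminaries and joins of matrices}

In Sections 2--4, $A$ is a real matrix indexed by $V=\{1,\ldots,n\}$, and $D$ ranges over the real diagonal matrices. We write $A[S,T]$ for the submatrix with rows $S$ and columns $T$, and $A[S]=A[S,S]$. The largest real eigenvalue of $A$ is $\mu(A)$, with $\mu(A)=-\infty$ if there is none. The diagonal matrices with diagonals $x$ and $y$ are $X$ and $Y$, and $\one$ is the vector of ones. A set $\Omega\subset\R^n$ is an \emph{upper set} if $x\in\Omega$ and $y\ge x$ imply $y\in\Omega$. Upper sets are connected.

\begin{Definition}
A matrix is \emph{basic} if it is similar, through a real diagonal matrix, to a symmetric or an essentially nonnegative matrix. A \emph{cut} of $A$ is a partition $(S,T)$ of $V$ with $|S|,|T|\ge2$ such that $A[S,T]$ and $A[T,S]$ have rank at most one. The \emph{join} of
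\begin{equation}\label{PQ}
P=\begin{pmatrix}P_0&u\\ v^{\top}&a\end{pmatrix}
\quad\text{and}\quad
Q=\begin{pmatrix}Q_0&u'\\ v'^{\top}&a'\end{pmatrix}
\quad\text{is}\quad
\begin{pmatrix}P_0&uv'^{\top}\\ u'v^{\top}&Q_0\end{pmatrix},
\end{equation}
where $a,a'$ are scalars. We denote by $\JJ$ the smallest class that contains the basic matrices and is closed under joins and simultaneous permutations of rows and columns.
\end{Definition}

Cuts come from the work of Hartfiel and Loewy on matrices with equal principal minors \cite{hl,loewy}; see also \cite{cggr}. The join is a weighted form of Cunningham's composition of digraphs \cite{cun}. Basic matrices are preserved by diagonal similarity, by changes of the diagonal, and by multiplication with positive diagonal matrices. By induction, so is $\JJ$.

Put $p(x)=\det(X-A)$, and let $C(A)$ be the set of $x$ for which all principal minors of $X-A$ are positive. This is an open upper set, and for each $x$ it contains $x+t\one$ when $t$ is large. Let $\GG$ be the class of matrices for which $p=0$ on $\partial C(A)$. In the language of \cite{fm1}, this says that $p$ is a G{\aa}rding polynomial. The next three lemmas are determinantal versions of elementary facts of that theory, and we include their proofs.

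\begin{Lemma}\label{upper}
Let $\Omega$ be a nonempty open upper set on which $p\ge0$. Then $\Omega\subset C(A)$. If also $p=0$ on $\partial\Omega$, then $\Omega=C(A)$ and $A\in\GG$.
\end{Lemma}
\begin{proof}
Letting $x_j\to\infty$ for $j\notin S$ shows that $\det(X-A)[S]\ge0$ on $\Omega$. This polynomial is affine in each variable. If it vanished at a point of $\Omega$, then varying one coordinate at a time would show that it vanishes on an open box, which is impossible. Thus $\Omega\subset C(A)$. Under the last hypothesis, the connected set $C(A)$ meets $\Omega$ and misses $\partial\Omega$.
\end{proof}

\begin{Lemma}\label{mu}
We have $A\in\GG$ if and only if $\mu(A+D)$ is finite and nondecreasing in $D$. In this case $C(A)=\{x:\mu(A-X)<0\}$. A limit of matrices in $\GG$ belongs to $\GG$.
\end{Lemma}
\begin{proof}
The set $\{\lambda:x+\lambda\one\in C(A)\}$ is an open half-line whose endpoint is nonincreasing in $x$. If $A\in\GG$, this endpoint is the largest real zero of $p(x+\lambda\one)$, namely $\mu(A-X)$.

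Conversely, suppose that $\nu(x)=\mu(A-X)$ is finite and nonincreasing. Since $\nu(x+t\one)=\nu(x)-t$, it is $1$-Lipschitz in the maximum norm. Lemma \ref{upper} then applies to $\{\nu<0\}$.

Let $A_k\in\GG$ tend to $A$. A subsequence of the corresponding functions $\nu_k$ converges locally uniformly to a nonincreasing function $\nu$, and $\nu(x)$ is an eigenvalue of $A-X$. We have $p\ge0$ on $\{\nu<0\}$ and $p=0$ on its boundary, so Lemma \ref{upper} applies again.
\end{proof}

For $P$ as in (\ref{PQ}), put
\[
p_0(y)=\det(Y-P_0),\qquad f(y)=v^{\top}\mathrm{adj}(Y-P_0)u,\qquad \varphi=f/p_0 .
\]
Define $p_0',f',\varphi'$ in the same way for $Q$. By a Schur complement, the polynomial of the join is
\begin{equation}\label{joindet}
p(y,z)=p_0(y)p_0'(z)-f(y)f'(z).
\end{equation}

\begin{Lemma}\label{border}
We have $P\in\GG$ if and only if $P_0\in\GG$ and $\varphi$ is nonincreasing on $C(P_0)$. In this case $f\ge0$ on the closure of $C(P_0)$. In particular, $\GG$ is closed under taking principal submatrices.
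\end{Lemma}
\begin{proof}
The polynomial of $P$ is $p(y,s)=p_0(y)(s-a)-f(y)$. Put
\[
\Omega=\{(y,s):y\in C(P_0),\ s>a+\varphi(y)\}.
\]
Let $P\in\GG$. For $y\in C(P_0)$, the set of $s$ with $(y,s)\in C(P)$ is a nonempty half-line ending at a zero of $p$. Hence $C(P)=\Omega$, and $\varphi$ is nonincreasing. If $p_0(y)\ne0$ for some $y\in\partial C(P_0)$, then $(y,a+\varphi(y)+1)$ is a point of $\partial C(P)$ where $p\ne0$. So $P_0\in\GG$.

Conversely, assume the two conditions. Since $\varphi(y+t\one)\to0$ as $t\to\infty$, we get $\varphi\ge0$ on $C(P_0)$, and hence $f\ge0$ on its closure. The set $\Omega$ is an open upper set on which $p>0$. At a boundary point we have $p\ge0$, and either $s=a+\varphi(y)$, or $p_0(y)=0$ and $p=-f\le0$. Thus $p=0$ there, and Lemma \ref{upper} applies.
\end{proof}

We will need one more observation. In the expansion
\[
(X-A)^{-1}=\sum_{k\ge0}X^{-1}(AX^{-1})^k,
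\]
a shortest path from $i$ to $j$ in the digraph of $A$ contributes a monomial that no other walk from $i$ to $j$ contributes. So for irreducible $A$, no entry of $(X-A)^{-1}$ vanishes identically. Likewise, a shortest cycle through the last index shows that $f\not\equiv0$ if $P$ is irreducible.

\begin{Lemma}\label{join}
{\rm(a)} $\JJ\subset\GG$.

{\rm(b)} If $A\in\GG$ is irreducible and has a cut, then, up to a permutation, $A$ is the join of two smaller irreducible matrices in $\GG$.
\end{Lemma}
\begin{proof}
(a) Basic matrices lie in $\GG$ by Lemma \ref{mu}, Rayleigh's principle and the Perron--Frobenius theorem. Let $P,Q\in\GG$. By Lemma \ref{border},
\begin{equation}\label{joinC}
\{(y,z)\in C(P_0)\times C(Q_0):\varphi(y)\varphi'(z)<1\}
\end{equation}
is a nonempty open upper set on which (\ref{joindet}) is positive. At a boundary point, either $\varphi\varphi'=1$, or $p_0p_0'=0$ and $0\le p=-ff'\le0$. So the join lies in $\GG$, and (\ref{joinC}) is its set $C$.

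(b) Write $A$ as the join (\ref{PQ}) along the cut. The digraphs of $P$ and $Q$ arise from that of $A$ by contracting one side of the cut, so $P$ and $Q$ are irreducible. Also $P_0,Q_0\in\GG$. Choose $y^*,z^*$ with $f(y^*)f'(z^*)\ne0$. Replacing $(u,v')$ by $(-u,-v')$ if necessary, we may assume that $f'(z^*+t\one)>0$ for all large $t$.

We claim that $f\ge0$ on $\partial C(P_0)$. Otherwise there are $y\in\partial C(P_0)$ and $\varepsilon>0$ with $f<0$ on the segment from $y$ to $y+\varepsilon\one$. For $z=z^*+t\one$ with $t$ large, we have $(y+\varepsilon\one,z)\in C(A)$. By (\ref{joindet}), $p>0$ on the segment from this point to $(y,z)$. Since $A\in\GG$, it follows that $(y,z)\in C(A)$, contrary to $y\notin C(P_0)$.

A coordinate line that meets $C(P_0)$ does so in a half-line $s>s_0$. On it $p_0=\kappa(s-s_0)$ with $\kappa>0$, so
\[
\varphi=\text{constant}+\frac{f|_{s=s_0}}{\kappa(s-s_0)} .
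\]
This is nonincreasing by the claim, and Lemma \ref{border} gives $P\in\GG$. It also gives $f\ge0$ on $C(P_0)$, so $f(y^*+t\one)>0$ for large $t$. The same argument with the sides exchanged gives $Q\in\GG$.
\end{proof}

\section{The converse for matrices without cuts}

\begin{Theorem}\label{main}
Let $A$ be a real irreducible matrix without a cut. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\alpha(A+D)$ is a convex function of $D$.
\item[\rm(ii)] $\alpha(A+D)$ is a nondecreasing function of $D$.
\item[\rm(iii)] $A+D$ has a dominant eigenvalue for every $D$.
\item[\rm(iv)] $\mu(A+D)$ is finite and nondecreasing in $D$.
\item[\rm(v)] $A$ is diagonally similar to a symmetric matrix or to an essentially nonnegative matrix.
\end{enumerate}
\end{Theorem}

The proof uses the resolvent $G(x)=(g_{ij})=(X-A)^{-1}$. If all its triangle products $g_{ij}g_{jk}g_{ki}$ are positive, we reach the nonnegative case. A negative triangle, on the other hand, must be symmetric, and in the absence of cuts its negativity spreads to further indices as the diagonal is lowered. The main difficulty under (ii) is that nonreal eigenvalues could stop this process. We exclude them by using the symmetry found so far.

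Let $A$ be irreducible with $n\ge2$; for now it may have cuts. A point $x$ is \emph{generic} if its coordinates are algebraically independent over the field generated by the entries of $A$. At a generic point all $g_{ij}$ are nonzero, and a polynomial relation with integer coefficients among them holds identically if it holds there. The use of a generic resolvent to remove zero entries is taken from \cite{hl,loewy}. The formulas for a rank-one update read
\begin{equation}\label{update}
p(x-se_k)=(1-sg_{kk})p(x),\qquad
g_{ij}(x-se_k)=g_{ij}+\tau g_{ik}g_{kj},
\end{equation}
where $\tau=s/(1-sg_{kk})$. If $g_{kk}>0$, then $\tau$ runs through $[0,\infty)$ as $s$ runs through $[0,1/g_{kk})$.

Call $H\subset V$ \emph{reversible} if
\[
g_{ij}g_{jk}g_{ki}=g_{ji}g_{kj}g_{ik}\quad\text{identically in $x$, for all }i,j,k\in H.
\]
Sets with at most two elements are reversible. If $H$ is reversible and $h\in H$, then
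\begin{equation}\label{delta}
\delta_ig_{ij}=\delta_jg_{ji}\quad(i,j\in H),\qquad\text{where }\delta_i=g_{hi}/g_{ih}.
\end{equation}
Fix a generic $\xi$. For a large integer $t$, put
\[
x^t=\xi+t\one,\qquad G^t=G(x^t),\qquad L_H=\{x\in\R^n:x_j=x^t_j\text{ for }j\notin H\}.
\]
The point $x^t$ is generic, and generic points are dense in $L_H$.

\begin{Lemma}\label{slice}
Let $A$ be irreducible. Suppose that {\rm(iv)} holds and put $\Omega=C(A)$, or suppose that {\rm(ii)} holds and put $\Omega=\{x:\alpha(A-X)<0\}$. For all large $t$ we have $x^t\in\Omega$, and whenever $H$ is reversible, $x\in\Omega\cap L_H$ and $i\in H$,
\begin{gather}
g_{ii}(x)>0\quad\text{and}\quad x-se_i\in\Omega\ \text{ for }0\le s<1/g_{ii}(x),\label{segment}\\
g_{il}(x)g_{li}(x)\ge0\quad\text{for all }l\in V.\label{signsym}
\end{gather}
\end{Lemma}
\begin{proof}
In both cases $\Omega$ is an open upper set on which $p>0$, and it contains $x^t$ for large $t$. By Lemma \ref{upper}, $\Omega\subset C(A)$, so $g_{ii}>0$ on $\Omega$. If (\ref{segment}) holds and $l\ne i$, then $x-e_i/g_{ii}+e_l$ lies in the closure of $\Omega$. Therefore
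\[
0\le p(x-e_i/g_{ii}+e_l)=p(x)\,g_{il}g_{li}/g_{ii},
\]
which gives (\ref{signsym}).

By (\ref{update}), $p>0$ on the segment in (\ref{segment}). Under (iv) this proves (\ref{segment}), in fact for all $x\in C(A)$ and all $i$. Under (ii) it remains to show that, for $x\in L_H$, the matrix $A-X$ has no eigenvalue $\ii\omega$ with $\omega$ real and nonzero. Then no eigenvalue meets the imaginary axis along the segment.

Put $M=\|A\|_2+1$, $R=(2n+1)M$ and $K=V\setminus H$. Each $g_{ij}(\xi+\zeta\one)$ is a nonzero rational function of $\zeta$. Hence the following hold for all large $t$, all $H$, and all complex $\lambda$ with $|\lambda|\le R$. The matrix $G(x^t+\lambda\one)$ exists and has no zero entry, and
\[
B(\lambda)=A[H]+A[H,K]\big((X^t+\lambda I-A)[K]\big)^{-1}A[K,H]
\]
is defined and has entries of modulus at most $M$. For $x\in L_H$, such a $\lambda$ is an eigenvalue of $A-X$ if and only if $X[H]+\lambda I-B(\lambda)$ is singular.

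Evaluate (\ref{delta}) at $x^t+\lambda\one$. Since $G(x^t+\lambda\one)[H]$ is the inverse of $X^t[H]+\lambda I-B(\lambda)$, we obtain $\delta_i(\lambda)b_{ij}(\lambda)=\delta_j(\lambda)b_{ji}(\lambda)$. We may assume that $\delta_i(0)>0$. Indeed, this is trivial for $|H|=1$; once that case is finished, it follows for every $H$ from (\ref{signsym}) at $x^t$. The functions $\delta_i$ thus have analytic square roots on the disc that are positive on its real diameter. The matrix $S(\lambda)$ with entries
\[
s_{ij}=\delta_i^{1/2}\,b_{ij}\,\delta_j^{-1/2}
\]
is symmetric, diagonally similar to $B(\lambda)$, and real at $\lambda=0$. From $s_{ij}^2=b_{ij}b_{ji}$ we get $|s_{ij}|\le M$. Cauchy's estimate gives $|ds_{ij}/d\lambda|\le1/(2n)$ for $|\lambda|\le M$.

Since $X$ is real symmetric, an eigenvalue $\ii\omega$ of $A-X$ satisfies $|\omega|\le\|A\|_2$. Write $S(\ii\omega)=S_1+\ii S_2$ with $S_1,S_2$ real symmetric. Then $\|S_2\|_2\le|\omega|/2$. If $\omega\ne0$, every complex unit vector $w$ satisfies
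\[
\mathrm{Im}\,w^*\big(X[H]+\ii\omega I-S(\ii\omega)\big)w=\omega-w^*S_2w\ne0 .
\]
So $\ii\omega$ is not an eigenvalue.
\end{proof}

In the next two statements we keep the hypotheses of Lemma \ref{slice}, take $t$ large, and let $W\subset V$ be a set such that $G^t[W]$ has no cut.

\begin{Lemma}\label{triangle}
Let $H\subset W$ be reversible, and let $x\in\Omega\cap L_H$ be generic. Let $a,b\in H$ and $c\in W$ be distinct, with $g_{ab}g_{bc}g_{ca}<0$ at $x$. For $l\in W\setminus\{a,b\}$ put
\[
r_l=\frac{g_{ab}g_{bl}}{g_{al}},\qquad r_l'=\frac{g_{lb}g_{ba}}{g_{la}},
\]
evaluated at $x$. Then $r_c=r_c'<0$, and $\{a,b,c\}$ is reversible. Moreover, $r_l\ne r_c$ and $r_l'\ne r_c$ for $l\ne c$.
\end{Lemma}
\begin{proof}
By (\ref{signsym}) and genericity, $g_{al}g_{la}>0$ at $x$. In particular $r_c<0$. Now lower $x_b$. By (\ref{segment}) the point stays in $\Omega\cap L_H$, so (\ref{update}) and (\ref{signsym}) give
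\[
(1+\tau r_l)(1+\tau r_l')\ge0\qquad\text{for all }\tau\ge0 .
\]
If one of $r_l,r_l'$ is negative, the two factors must change sign together, and so $r_l=r_l'$. For $l=c$ this is the relation that defines reversibility of $\{a,b,c\}$. It holds at a generic point, hence identically. It also follows that
\[
T:=\{l:r_l=r_c\}=\{l:r_l'=r_c\}.
\]

Suppose that $|T|\ge2$, and put $S=W\setminus T$. Let $l\in T\setminus\{c\}$. The equality $r_l=r_c$ says that $G[\{a,b\},\{c,l\}]$ is singular at $x$, and therefore identically. At $x$, write this matrix as $yz^{\top}$ with $y,z\in\R^2$. For $k\in S\setminus\{a,b\}$, a change of $x_k$ adds $\tau\tilde y\tilde z^{\top}$ to it, where $\tilde y=(g_{ak},g_{bk})^{\top}$ and $\tilde z=(g_{kc},g_{kl})^{\top}$. Hence
\[
0=\det(yz^{\top}+\tau\tilde y\tilde z^{\top})=\tau\det(y,\tilde y)\det(z,\tilde z).
\]
Since $r_k\ne r_c$, we have $\det(y,\tilde y)\ne0$. Thus $g_{kl}/g_{kc}=g_{al}/g_{ac}$, and this also holds for $k\in\{a,b\}$. Every column of $G[S,T]$ is therefore a multiple of column $c$.

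The transposed argument, with $r'$ in place of $r$, shows that $G[T,S]$ has rank one. Both rank conditions hold at a generic point, hence also at $x^t$. So $(S,T)$ is a cut of $G^t[W]$, a contradiction.
\end{proof}

\begin{Proposition}\label{dichotomy}
Either $G^t[W]$ is diagonally similar to a symmetric matrix, or there is a diagonal matrix $E$ with diagonal entries $\pm1$ such that $EG^t[W]E$ is positive.
\end{Proposition}
\begin{proof}
By (\ref{signsym}) for singletons, $g_{ij}g_{ji}>0$ at $x^t$ for all $i,j$. Suppose that $g_{ij}g_{jk}g_{ki}>0$ at $x^t$ for all distinct $i,j,k\in W$. Fix $h\in W$. Then $E_{ii}=\mathrm{sign}\,g_{hi}$ gives the second alternative.

Otherwise, call $H\subset W$ \emph{good} if $|H|\ge3$, $H$ is reversible, and the following holds: for any distinct $a,c\in H$ there are $b\in H\setminus\{a,c\}$ and a generic $x\in\Omega\cap L_H$ at which $g_{ab}g_{bc}g_{ca}<0$. By (\ref{signsym}), this sign does not depend on the order of the three indices. A triple with a negative product at $x^t$ is reversible by Lemma \ref{triangle}, applied with $H$ equal to two of its elements. So a good set exists.

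Let $H$ be good and $l\in W\setminus H$. We show that $H\cup\{l\}$ is good. Given distinct $a,c\in H$, choose $b$ and $x$ as above, and lower $x_b$. By (\ref{update}), the product $g_{ac}g_{cl}g_{la}$ is multiplied by
\begin{equation}\label{cubic}
(1+\tau r_c)\Big(1+\tau\frac{g_{cb}g_{bl}}{g_{cl}}\Big)(1+\tau r_l').
\end{equation}
The first factor vanishes at $\tau_0=-1/r_c>0$. The third does not, by Lemma \ref{triangle}. That lemma with $a$ and $c$ interchanged gives
\[
\frac{g_{cb}g_{bl}}{g_{cl}}\ne\frac{g_{cb}g_{ba}}{g_{ca}}=r_c'=r_c,
\]
so the second factor does not vanish at $\tau_0$ either. Hence (\ref{cubic}) changes sign at $\tau_0$.

Consequently $g_{ac}g_{cl}g_{la}<0$ at some point of $\Omega\cap L_H$, and then at a generic one. By Lemma \ref{triangle}, $\{a,c,l\}$ is reversible. Since $a,c$ were arbitrary and $L_H\subset L_{H\cup\{l\}}$, the set $H\cup\{l\}$ is good.

By induction, $W$ is reversible. The numbers $\delta_i$ in (\ref{delta}) are positive at $x^t$, and their square roots symmetrize $G^t[W]$.
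\end{proof}

We return from the resolvent to $A$ through the limit
\begin{equation}\label{At}
A_t:=X^tG^tX^t-X^t=A+O(1/t)\qquad(t\to\infty).
\end{equation}

\noindent{\bf Proof of Theorem \ref{main}.}
The case $n=1$ is trivial. By Rayleigh's principle, the Perron--Frobenius theorem and Cohen's theorem \cite{cohen}, (v) implies (i) and (iii). The next two implications hold for every real matrix.

(i)$\Rightarrow$(ii). The abscissa is at most the largest eigenvalue of the symmetric part. It therefore stays bounded above as one diagonal entry tends to $-\infty$. A convex function of one variable with this property is nondecreasing.

(iii)$\Rightarrow$(ii) and (iv). Let $\Omega=\{x:\alpha(A-X)<0\}$. Then $p>0$ on $\Omega$, and $p=0$ on $\partial\Omega$ by (iii). Suppose that $\partial_ip(x)\le0$ at some $x\in\Omega$. Then $p>0$ on the ray $x-se_i$, $s\ge0$, so the ray lies in $\Omega$. This is impossible, since the trace of $A-X$ becomes positive along it. Hence $\partial_ip(x)>0$, and the ray $x+se_i$ lies in $\Omega$. Thus $\Omega$ is an upper set, which is (ii). Since $\mu=\alpha$ under (iii), we also get (iv).

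(ii) or (iv)$\Rightarrow$(v). For every partition $(S,T)$ of $V$,
\[
G^t[S,T]=\big((X^t-A)[S]\big)^{-1}A[S,T]\,G^t[T],
\]
and the outer factors are invertible because $x^t\in C(A)$. So $G^t$ has no cut, and Proposition \ref{dichotomy} applies with $W=V$. If its first alternative holds for some $t$, then $A=X^t-(G^t)^{-1}$ is diagonally similar to a symmetric matrix. Otherwise a single matrix $E$ serves for infinitely many $t$, and (\ref{At}) shows that $EAE$ is essentially nonnegative.
\hfill$\hbox{\rule{5pt}{5pt}}$\medskip

In dynamical terms, let $A$ be irreducible, without a cut, and not basic. Then for some diagonal the system $\dot w=(A+D)w$ loses stability through nonreal eigenvalues alone. For some diagonal it is stable, but is destabilized by additional damping, as in Turing's mechanism. Finally, its stabilizing diagonals form a nonconvex set.

\section{Monotonicity for arbitrary real matrices}

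Following \cite{es}, a matrix is an \emph{$\omega$-matrix} if each principal submatrix has a real eigenvalue, and the smallest real eigenvalue does not increase when the index set is enlarged. It is a \emph{$\tau$-matrix} if, in addition, it has no negative eigenvalue. The labels (i)--(iv) refer to the properties in Theorem \ref{main}.

\begin{Lemma}\label{approx}
If $A$ is irreducible, $n\ge2$, and {\rm(ii)} or {\rm(iv)} holds, then $A_t\in\JJ$ for all large $t$.
\end{Lemma}
\begin{proof}
Write $G=G^t$. We show by induction on $|W|$ that $G[W]\in\JJ$. If $G[W]$ has no cut, this follows from Proposition \ref{dichotomy}. Otherwise let $(S,T)$ be a cut, and choose $i\in S$ and $j\in T$. Then
\[
G[S,T]=G[S,j]\,G[i,T]/g_{ij},\qquad G[T,S]=G[T,i]\,G[j,S]/g_{ji}.
\]
So $G[W]$ is the join of $G[S\cup\{j\}]$ and the matrix obtained from $G[T\cup\{i\}]$ by dividing row $i$ by $g_{ij}$ and column $i$ by $g_{ji}$. Since $g_{ij}g_{ji}>0$, this operation combines a diagonal similarity with a positive row scaling, and it preserves $\JJ$. Thus $G\in\JJ$. As $x^t>0$ for large $t$, also $A_t\in\JJ$.
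\end{proof}

\begin{Theorem}\label{general}
For every real square matrix $A$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\mu(A+D)$ is finite and nondecreasing in $D$, that is, $A\in\GG$.
\item[\rm(b)] $-(A+D)$ is an $\omega$-matrix for every $D$.
\item[\rm(c)] Every irreducible diagonal block in the Frobenius normal form of $A$ belongs to $\JJ$.
\end{enumerate}
Each of the properties {\rm(i)}, {\rm(ii)} and {\rm(iii)} implies these conditions.
\end{Theorem}
\begin{proof}
Assume (a). All principal submatrices lie in $\GG$ by Lemma \ref{border}. For $S\subset T$, the set $C(A[T])$ projects into $C(A[S])$. By Lemma \ref{mu}, this gives
\[
-\infty<\mu((A-X)[S])\le\mu((A-X)[T]),
\]
which is (b). Conversely, assume (b) and let $x\in\partial C(A)$. Some principal minor of $X-A$ vanishes, so $\mu(A-X)\ge0$. But $p(x+\lambda\one)>0$ for $\lambda>0$. Hence $p(x)=0$, and (a) holds.

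Both $\mu(A+D)$ and $\alpha(A+D)$ are maxima over the irreducible blocks. Together with Lemma \ref{border}, this shows that (a) holds for $A$ if and only if it holds for each block. Property (ii) passes to a block when the other diagonal entries are made very negative. We may therefore assume that $A$ is irreducible and $n\ge2$.

Lemma \ref{join}(a) gives (c)$\Rightarrow$(a). The converse follows by induction on $n$, using Theorem \ref{main} if $A$ has no cut and Lemma \ref{join}(b) if it has one.

Finally, we have seen that each of (i) and (iii) implies (ii). Under (ii), Lemma \ref{approx} gives $A_t\in\JJ\subset\GG$. Then $A\in\GG$ by (\ref{At}) and Lemma \ref{mu}.
\end{proof}

There is a similar converse to the Perron--Frobenius theorem for the spectral radius $\rho$.

\begin{Corollary}
Let $A$ be real, and suppose that $\rho(DA)$ is an eigenvalue of $DA$ for every positive diagonal $D$. Then $A$ satisfies {\rm(c)}. If $A$ is irreducible and has no cut, it is basic.
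\end{Corollary}
\begin{proof}
Let $U=\{y>0:\rho(YA)<1\}$ and $q(y)=\det(I-YA)$. Then $0<q\le2^n$ on $U$, and $q=0$ at the positive points of $\partial U$. If $\partial_iq(y)>0$ at some $y\in U$, then the ray $y+se_i$ stays in $U$ and $q$ is unbounded on it. So $\partial_iq\le0$ on $U$. It follows that decreasing a coordinate, while keeping it positive, does not leave $U$.

Thus $\Omega=\{x>0:(1/x_i)_i\in U\}$ is a nonempty open upper set, and $0<p(x)\le2^nx_1\cdots x_n$ on it. At a point of $\partial\Omega$, either $q$ or a coordinate vanishes, so $p=0$. Lemma \ref{upper} gives $A\in\GG$. Now apply Theorems \ref{general} and \ref{main}.
\end{proof}

The following examples show what can happen in the presence of cuts.

\begin{Example}\rm
The matrix
\[
A=\begin{pmatrix}0&-1&1&0\\-1&0&1&0\\0&0&0&1\\1&1&0&0\end{pmatrix}
\]
is the join of a symmetric matrix and a directed $3$-cycle. It is irreducible but not basic, because $a_{34}\ne0=a_{43}$ and $a_{12}a_{23}a_{34}a_{41}<0$. Put $N=(X-A)[\{1,2\}]$ and $\varphi=\one^{\top}N^{-1}\one$. By (\ref{joinC}), $C(A)$ is the set where $N$ is positive definite, $x_3,x_4>0$ and $x_3x_4/\varphi>1$. It is convex, since $1/\varphi=\min\{w^{\top}Nw:\one^{\top}w=1\}$ is concave. For $x\in C(A)$ and $\re\lambda\ge0$,
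\[
|\one^{\top}(N+\lambda I)^{-1}\one|\le\varphi<|(x_3+\lambda)(x_4+\lambda)|,
\]
so $p(x+\lambda\one)\ne0$. Hence $\alpha(A+D)=\mu(A+D)$, and (i)--(iv) all hold. The hypothesis on cuts in Theorem \ref{main} therefore cannot be dropped.
\end{Example}

\begin{Example}\label{twenty}\rm
Let $B=I-\one\one^{\top}$ have order $4$, and join a directed $6$-cycle to each of its indices. The result is an irreducible block cyclic matrix $A\in\JJ$ of order $20$. It has the block $I$ in positions $(1,2),\ldots,(4,5)$ and the block $B$ in position $(5,1)$. Its eigenvalues are the fifth roots of $1$ and of $-3$. Hence
\[
\mu(A)=1,\qquad\alpha(A)=3^{1/5}\cos(\pi/5)>1.007,
\]
and (iii) fails.

Now attach a directed cycle of small positive weight $\varepsilon$ that passes through index $1$ and five new indices. This is again a join with a nonnegative matrix, and gives $A_\varepsilon\in\JJ$. At a root $\lambda_0$ of $\lambda^5=-3$, the $(1,1)$ entry of $(\lambda I-A)^{-1}$ has residue $1/20$. The simple eigenvalue $\lambda_0$ therefore moves by $\varepsilon\lambda_0^{-5}/20=-\varepsilon/60$ to first order, so $\alpha(A_\varepsilon)<\alpha(A)$. When the five new diagonal entries tend to $-\infty$, every eigenvalue of $A$ is recovered as a limit. So (ii), and hence (i), fails for $A_\varepsilon$.
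\end{Example}

A matrix is \emph{strict GKK} if its principal minors are positive and each product of two symmetrically placed almost principal minors is positive. Holtz and Schneider \cite[Problem 1a]{hs} asked whether strict GKK $\tau$-matrices have all their eigenvalues in the right half-plane. They note that the unstable matrices of \cite{holtz}, of order at least $44$, are not strict.

\begin{Corollary}
There is a strict GKK $\tau$-matrix of order $20$ with an eigenvalue of negative real part.
\end{Corollary}
\begin{proof}
Take $A$ from Example \ref{twenty}, a large $t$, and $x$ close to $1.004\cdot\one$. By continuity, $x\in C(A_t)$ and $\alpha(A_t-X)>0$. By Lemma \ref{approx}, $A_t\in\GG$, so $X-A_t$ is a $\tau$-matrix. As noted in the proof of Lemma \ref{slice}, (\ref{signsym}) holds throughout the set $C$ of a matrix in $\GG$. Applied to the principal submatrices of $A_t$, it shows that the required products of minors are nonnegative. Each almost principal minor is a polynomial in $x$ whose leading coefficient is, up to sign, an off-diagonal entry of $A_t$. These entries are nonzero, so we can choose $x$ at which none of the minors vanishes.
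\end{proof}

\section{Convexity of the dominant eigenvalue of a tensor}

In this section $\cA$ is a real tensor of order $m\ge3$ and dimension $n$, $d=m-1$, and $\cD$ ranges over the real diagonal tensors. For $z_i\ne0$ put
\[
F_i(z)=(\cA z^{d})_i/z_i^{d}.
\]
This is a polynomial of degree at most $d$ in the ratios $z_j/z_i$, $j\ne i$, with constant term $A_{i\cdots i}$.

\begin{Definition}
We call $\cA$ a \emph{Kato tensor} if
\begin{equation}\label{kato}
\re F_i(z)\le F_i(|z_1|,\ldots,|z_n|)\qquad\text{for all $i$ and all $z\in\mathbb{C}^n$ with $z_i\ne0$.}
\end{equation}
\end{Definition}

For linear operators, (\ref{kato}) is Kato's inequality, which is used to characterize generators of positive semigroups \cite{arendt}. The Kato tensors form a convex cone that contains the essentially nonnegative tensors. The following theorem thus extends the existence and convexity results of \cite{zql}. Its proof uses their perturbation by a positive tensor, together with the classical convexity argument for ridge functions from the theory of analytic characteristic functions.

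\begin{Theorem}\label{kato1}
If $\cA$ is a Kato tensor, then $\cA+\cD$ has a dominant eigenvalue for every $\cD$, and
\begin{equation}\label{cw}
\alpha(\cA+\cD)=\inf_{x>0}\max_i\big(F_i(x)+D_{i\cdots i}\big).
\end{equation}
This function of $\cD$ is convex and nondecreasing.
\end{Theorem}
\begin{proof}
For $u\in\R^n$, the function $\theta\mapsto\re F_i(e^{u+\ii\theta})$ has a maximum at $\theta=0$. Its Hessian there is minus the Hessian of $u\mapsto F_i(e^u)$, so the latter function is convex. For $j\ne i$ it stays bounded as $u_j\to-\infty$. Hence $F_i(x)$ is nondecreasing in $x_j$ on the orthant, and $F_i(x)\ge A_{i\cdots i}$.

Since $\cA+\cD$ is a Kato tensor, it suffices to prove existence and (\ref{cw}) for $\cD=0$. Let $\lambda$ be the right side of (\ref{cw}). Add $\varepsilon>0$ to every entry of $\cA$, and call the resulting functions $F_i^\varepsilon$. They satisfy $F_i^\varepsilon(x)\ge A_{i\cdots i}+\varepsilon(x_j/x_i)^d$, so $\max_iF_i^\varepsilon$ attains its minimum $\lambda_\varepsilon$ at some $x>0$. If $F_j^\varepsilon(x)<\lambda_\varepsilon$ for some $j$, a small decrease of $x_j$ would strictly decrease all the other $F_i^\varepsilon$, and hence the maximum. So $x$ is an eigenvector for $\lambda_\varepsilon$. As $\varepsilon\downarrow0$ we have $\lambda_\varepsilon\downarrow\lambda$, and a limit of normalized eigenvectors shows that $\lambda$ is an eigenvalue of $\cA$.

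Let $(\nu,z)$ be any eigenpair of $\cA$, and let $x>0$. Scale $x$ so that $|z|\le x$, with equality in some coordinate $i$. Then
\[
\re\nu=\re F_i(z)\le F_i(|z|)\le F_i(x).
\]
Hence $\re\nu\le\lambda$, which proves (\ref{cw}). Finally, $\max_i(F_i(e^u)+D_{i\cdots i})$ is jointly convex in $(u,\cD)$ and nondecreasing in $\cD$. Both properties pass to its infimum over $u$.
\end{proof}

An \emph{extension} of $\cA$ is a tensor obtained by padding $\cA$ with zeros to some dimension $N\ge n$ and then adding an essentially nonnegative tensor of dimension $N$.

\begin{Theorem}\label{kato2}
For a real tensor $\cA$ of order $m\ge3$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\cA$ is a Kato tensor.
\item[\rm(b)] Every extension of $\cA$ has a dominant eigenvalue.
\item[\rm(c)] For every extension $\cT$ of $\cA$, $\alpha(\cT+\cD)$ is convex in $\cD$.
\item[\rm(d)] For every extension $\cT$ of $\cA$, $\alpha(\cT+\cD)$ is nondecreasing in $\cD$.
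\end{enumerate}
\end{Theorem}
\begin{proof}
Extensions of Kato tensors are Kato tensors, so (a) implies the other statements by Theorem \ref{kato1}. The eigenvalue equation at a coordinate of largest modulus shows that $\alpha$ stays bounded above as a diagonal entry tends to $-\infty$. Hence (c) implies (d). We now assume that (a) fails, and construct extensions that violate (b) and (d).

Suppose that (\ref{kato}) fails for $i=1$. By continuity and homogeneity, it fails at a point $(x_j\chi_j)_j$, where $x>0$, $x_1=\chi_1=1$, and all $\chi_j^{d^L}=1$ for some $L\ge1$. The substitution $F_i(z)\mapsto F_i(x_1z_1,\ldots,x_nz_n)$ is a diagonal similarity. It preserves eigenvalues, diagonal entries and essential nonnegativity, also after padding. So we may assume that $x=\one$, and then $\re F_1(\chi)>F_1(\one)$.

\emph{Step 1: a finite set of phases.} For each $j=2,\ldots,n$, introduce new indices to form a chain $j_1,\ldots,j_{L+1}$ with $j_L=j$, and put $j_0=1$. For $k=j_r$ with $r\ge1$, write $k^-=j_{r-1}$. Let
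\[
\Gamma=\{z:\ z_1=1,\ \ z_k^d=z_{k^-}\text{ for all }k\ne1\}.
\]
This set is finite, its points have coordinates of modulus one, and one of them extends $\chi$. A real point of $\Gamma$ has $z_j=1$ for $j\le n$. For even $d$ this follows from $z_j=z_{j_{L+1}}^d$, and for odd $d$ from $z_k=z_k^d=z_{k^-}$.

Put $\Phi(z)=F_1(z)+\sum_{k\ne1}\eta_kz_k$. Take the $\eta_k>0$ so small that no maximizer of $\re\Phi$ on $\Gamma$ has $z_1=\cdots=z_n=1$. Every maximizer is then nonreal. By avoiding finitely many hyperplanes, we can also arrange two further properties on $\Gamma$: $\Phi(z)$ is nonreal whenever $z$ is nonreal, and $\re\Phi(z)=\re\Phi(z')$ only if $\re z=\re z'$.

A maximizer $z$ has an index $h$ with $z_{h^-}=1\ne z_h$. Since $\sum_{q=1}^{d-1}z_h^q=-1$, there is $q$ with $1\le q\le d-1$ and $\kappa:=\re z_h^q<0$. All maximizers have the same $\re z_h$, and so give the same value $\kappa$. For $s>0$ put
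\[
\Lambda_s=\{\Phi(z)+z_h^q/s:z\in\Gamma\}.
\]
For all large $s$, the points of $\Lambda_s$ of largest real part are nonreal, and
\begin{equation}\label{Ls}
\max\re\Lambda_s=\max_\Gamma\re\Phi+\kappa/s .
\end{equation}

\emph{Step 2: the extensions.} Add one more index $0$. For $t,s>0$, choose an essentially nonnegative tensor $\cB$ with
\begin{align*}
(\cB z^d)_1&=z_0^d+\sum_{k\ne0,1}\eta_kz_kz_1^{d-1},\\
(\cB z^d)_k&=t\,(z_{k^-}z_1^{d-1}-z_k^d)\qquad(k\ne0,1),\\
(\cB z^d)_0&=t\,(z_h^qz_1^{d-q}-sz_0^d).
\end{align*}
Let $\cT_{t,s}$ be the sum of $\cB$ and the padded tensor $\cA$. Fix $s$ and let $t\to\infty$.

Every point of $\Lambda_s$ is a limit of eigenvalues of $\cT_{t,s}$. To see this, set $z_1=1$, eliminate the eigenvalue by means of equation $1$, and divide the other equations by $t$. At $1/t=0$ they become
\begin{equation}\label{tri}
z_k^d=z_{k^-}\quad(k\ne0,1),\qquad sz_0^d=z_h^q .
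\end{equation}
This system is triangular and its solutions have no zero coordinate. Its Jacobian is therefore nonsingular at each solution, and the implicit function theorem applies.

Conversely, let $\nu_t$ be eigenvalues whose real parts are bounded below. Pass to a subsequence along which normalized eigenvectors converge. They satisfy
\[
(1+\nu_t/t)z_k^d=z_{k^-}z_1^{d-1}+O(1/t),\qquad(s+\nu_t/t)z_0^d=z_h^qz_1^{d-q},
\]
and the coefficients on the left are bounded away from zero. If $z_1$ tended to zero, so would every coordinate. So the limit of $z_1$ is nonzero, and equation $1$ shows that $\nu_t$ converges. The limit vector, scaled to $z_1=1$, solves (\ref{tri}). Hence $\lim\nu_t\in\Lambda_s$.

It follows that $\alpha(\cT_{t,s})\to\max\re\Lambda_s$. For large $s$ this real number is not in $\Lambda_s$, so $\cT_{t,s}$ has no dominant eigenvalue when $t$ is large. Thus (b) fails. For large $s<s'$, (\ref{Ls}) gives $\alpha(\cT_{t,s})<\alpha(\cT_{t,s'})$ when $t$ is large. But $\cT_{t,s'}$ is obtained from $\cT_{t,s}$ by lowering one diagonal entry. Thus (d) fails.
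\end{proof}

It remains to compare Kato tensors with the two classical families. Eigenvalues depend only on the polynomial map $z\mapsto\cA z^d$, so we identify tensors that have the same map. A diagonal similarity replaces each $F_i(z)$ by $F_i(c_1z_1,\ldots,c_nz_n)$, with all $c_j\ne0$.

\begin{Proposition}
For $m=3$, the Kato tensors are exactly the essentially nonnegative tensors. For $m\ge4$ and $n\ge3$, there is a nonempty open set of Kato tensors that are diagonally similar neither to an essentially nonnegative tensor nor to a symmetric tensor.
\end{Proposition}
\begin{proof}
Let $m=3$, and write $F_i=a+\sum_jb_jy_j+\sum_{j\le k}c_{jk}y_jy_k$ with $y_j=z_j/z_i$. If $\cA$ is a Kato tensor, the monotonicity of $F_i$ on each positive axis gives $b_j\ge0$ and $c_{jj}\ge0$. For $j<k$, take $y_j=r$, $y_k=-r$ and the other ratios zero. Then (\ref{kato}) gives $b_kr+c_{jk}r^2\ge0$ for all $r>0$, so $c_{jk}\ge0$.

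Let $m\ge4$ and $n\ge3$, and put $y_j=z_j/z_1$. Consider the open set of tensors for which all nonconstant coefficients of all $F_i$ exceed $1$, except that the coefficient of $y_2y_3$ in $F_1$ lies in $(-1/3,0)$. Only $i=1$ has to be checked in (\ref{kato}). Write $y_j=r_je^{\ii\theta_j}$ and $\sigma(\theta)=1-\cos\theta$. The monomial $y^\gamma$ contributes its coefficient times $r^\gamma\sigma(\gamma\cdot\theta)$ to $F_1(|z|)-\re F_1(z)$. We use the inequality
\[
\sigma(\theta+\theta'+\theta'')\le3\big(\sigma(\theta)+\sigma(\theta')+\sigma(\theta'')\big).
\]
If $r_2,r_3\le1$, the contributions of $y_2$ and $y_3$ cover the negative one. Otherwise we may assume that $r_2\ge\max(1,r_3)$. Then $y_2^2y_3$, $y_2^2$ and $y_2^3$ have modulus at least $r_2r_3$. Their contributions cover the negative one, because $\theta_2+\theta_3=(2\theta_2+\theta_3)+2\theta_2-3\theta_2$. So all these tensors are Kato tensors.

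The coefficient of $y_2y_3$ in $F_1$, divided by the product of the coefficients of $y_2$ and $y_3$, is negative and invariant under diagonal similarity. This excludes similarity to an essentially nonnegative tensor. Let $\beta_{ij}$ and $\beta_{ij}'$ be the coefficients of $z_j/z_i$ and $(z_j/z_i)^d$ in $F_i$. A symmetric tensor has $\beta_{ij}=d\beta_{ji}'$, and hence $\beta_{12}\beta_{21}=d^2\beta_{12}'\beta_{21}'$. The last relation is invariant under diagonal similarity, and it fails on a nonempty open subset of our set.
\end{proof}

\section{Conclusions}

For real irreducible matrices without cuts, the theorems of Cohen and Rayleigh account for every case in which a dominant eigenvalue exists for all diagonals, or the spectral abscissa is convex or nondecreasing in the diagonal. For general real matrices, joins of the two classes describe exactly when the largest real eigenvalue always exists and is nondecreasing. For tensors of order at least three, Kato's inequality is the exact condition under which existence and convexity hold for all extensions. Two questions are left open. We have not determined which matrices in $\JJ$ with cuts have a convex spectral abscissa. Nor have we described the individual tensors that have this property when extensions are not taken into account.

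\begin{thebibliography}{99}
\bibitem{arendt} W. Arendt, Kato's inequality: a characterisation of generators of positive semigroups, Proc. Roy. Irish Acad. Sect. A 84 (1984), 155--174.
\bibitem{cggr} A. Chatterjee, S. Ghosh, R. Gurjar and R. Raj, Characterizing and testing principal minor equivalence of matrices, arXiv:2410.01961.
\bibitem{cohen} J. E. Cohen, Convexity of the dominant eigenvalue of an essentially nonnegative matrix, Proc. Amer. Math. Soc. 81 (1981), 657--658.
\bibitem{cun} W. H. Cunningham, Decomposition of directed graphs, SIAM J. Algebraic Discrete Methods 3 (1982), 214--228.
\bibitem{es} G. M. Engel and H. Schneider, The Hadamard--Fischer inequality for a class of matrices defined by eigenvalue monotonicity, Linear Multilinear Algebra 4 (1976), 155--176.
\bibitem{fm1} H. Fang and B. Ma, G{\aa}rding polynomials, arXiv:2604.27755.
\bibitem{fm2} H. Fang and B. Ma, Ideal G{\aa}rding polynomials, arXiv:2607.16832.
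\bibitem{fried} S. Friedland, Convex spectral functions, Linear Multilinear Algebra 9 (1981), 299--316.
\bibitem{fg} S. Friedland and S. Gaubert, Spectral inequalities for nonnegative tensors and their tropical analogues, arXiv:1804.00204.
\bibitem{hl} D. J. Hartfiel and R. Loewy, On matrices having equal corresponding principal minors, Linear Algebra Appl. 58 (1984), 147--167.
\bibitem{hms} D. Hershkowitz, V. Mehrmann and H. Schneider, Matrices with sign symmetric diagonal shifts or scalar shifts, SIAM J. Algebraic Discrete Methods 8 (1987), 108--122.
\bibitem{holtz} O. Holtz, Not all GKK $\tau$-matrices are stable, Linear Algebra Appl. 291 (1999), 235--244.
\bibitem{hs} O. Holtz and H. Schneider, Open problems on GKK $\tau$-matrices, arXiv:math/0109030.
\bibitem{hhlq} S. Hu, Z.-H. Huang, C. Ling and L. Qi, On determinants and eigenvalue theory of tensors, J. Symbolic Comput. 50 (2013), 508--531.
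\bibitem{king} J. F. C. Kingman, A convexity property of positive matrices, Quart. J. Math. Oxford Ser. (2) 12 (1961), 283--284.
\bibitem{lim} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, Proc. IEEE CAMSAP (2005), 129--132.
\bibitem{loewy} R. Loewy, Principal minors and diagonal similarity of matrices, Linear Algebra Appl. 78 (1986), 23--64.
\bibitem{nuss} R. D. Nussbaum, Convexity and log convexity for the spectral radius, Linear Algebra Appl. 73 (1986), 59--122.
\bibitem{qi} L. Qi, Eigenvalues of a real supersymmetric tensor, J. Symbolic Comput. 40 (2005), 1302--1324.
\bibitem{zql} L. Zhang, L. Qi and Z. Luo, The dominant eigenvalue of an essentially nonnegative tensor, arXiv:1110.6261.
\end{thebibliography}

\end{document}
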